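# An elementary proof of the corrected central limit theorem for extreme quantiles on multivariate critical layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x_p$ be the $(1-p)$-quantile of one component of a risk vector, given that the vector lies on a fixed critical layer. Di Bernardino and Palacios-Rodríguez (2016) state a central limit theorem for an extrapolation estimator of $x_{p_n}$. They assume an upper tail dependent Archimedean copula, a heavy-tailed von Mises margin and second-order conditions. Their argument combines three separate limit theorems of extreme value theory. We replace all three by one short lemma, proved from monotonicity and Chebyshev's inequality, followed by Lyapunov's theorem. The printed statement omits a constant factor and a deterministic bias, and an example shows that each omission makes it false. We prove the corrected statement under the same hypotheses, in all four rate regimes, and identify the covariances in the limit. If the extrapolation ratio does not tend to infinity, the limit is taken along sequences whose sample fractions have convergent ratios.

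**Keywords:** Critical layers, extreme quantile, Archimedean copula, Hill estimator, tail dependence.

## 1 Introduction

**Critical layers and multivariate return levels.** Floods and similar events are described by several dependent variables. Let $\mathbf X=(X_1,\dots,X_d)$, $d\ge2$, have distribution function $F$. Its critical layer at level $\alpha\in(0,1)$ is $\partial L(\alpha)=\{\mathbf x:F(\mathbf x)=\alpha\}$ (Salvadori et al. (2011)). The return level $x_p$ is the $(1-p)$-quantile of
$$T_i:=[X_i\mid \mathbf X\in\partial L(\alpha)].$$
Di Bernardino and Palacios-Rodríguez (2016), henceforth DP, estimate $x_{p_n}$ for $p_n\to0$. Their main result, Theorem 3.1, asserts that the estimator is asymptotically normal. All our statements about DP refer to the preprint hal-01201727v2.

**The existing proof.** The estimator is built from three statistics, and DP import a limit theorem for each:

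- for an intermediate order statistic, the Gaussian approximation of the tail quantile process (Drees (1998); de Haan and Ferreira (2006), Theorem 2.4.2);
- for the Hill estimator, Theorem 3.2.5 in de Haan and Ferreira (2006);
- for the tail dependence coefficient, a corollary of the functional limit theorem of Schmidt and Stadtmüller (2006).

We know of no other proof. Three problematic points can be identified in this one.

*i)* Marginal limits do not determine the limit of a sum, and the three statistics can be asymptotically correlated.

*ii)* A factor $\gamma/\rho$, the tail index of $T_i$, is lost in passing from the relative to the absolute error of the estimated exponent.

*iii)* The extrapolation formula for $x_{p_n}$ is used as an identity, although the hypotheses do not make its error negligible.

Because of *ii)* and *iii)*, the theorem cannot be proved exactly as printed (Section 4).

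**Proposal of the present work.** Each of the three statistics is a sum of monotone functions of a threshold, evaluated at a random threshold. For such a sum, the effect of the random threshold can be read off from the derivative of the mean (Lemma 3.1). Three derivatives therefore turn the three statistics into sums of independent variables, and one use of Lyapunov's theorem gives their joint law. The proof uses no empirical process, no Gaussian approximation, no functional delta method and no lemma of DP. It also settles point *i)*.

The ideas have precedents. Passing from fixed to random arguments by monotonicity is the method of Ghosh (1971) for sample quantiles, and the grid argument is Pólya's. Hsing (1991) linearizes the Hill estimator by sums above a deterministic threshold. The closest work is Stupfler (2019), who reduces the joint convergence of average excesses to Lyapunov's theorem; see also Daouia et al. (2026). Bobbia et al. (2019) treat the Hill and Weissman estimators by coupling, and Bücher et al. (2026) give uniform linearizations of empirical tail dependence functions. We claim no novelty for the three expansions taken separately. Our contribution is their common short derivation and the corrected theorem that follows from it.

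**Organization of the paper.** Section 2 describes the model and the estimator. Section 3 states the theorem and the lemma behind it. Section 4 shows that both corrections are necessary. All remaining proofs are in the Supporting Information.

## 2 The extreme estimator of the multivariate return level

### 2.1 Tail behaviour of the model

Fix $\alpha\in(0,1)$ and indices $i\ne j$. Let $F_i$ be the distribution function of $X_i$, and put $U(t):=F_i^{\leftarrow}(1-1/t)$. A sequence $m=m(n)$ is *intermediate* if $m\to\infty$ and $m/n\to0$.

**Assumption 2.1.** The vector $\mathbf X$ has continuous margins and an Archimedean copula with generator $\phi$, where $\phi(0)=\infty$ and $\phi(1)=0$. The map $s\mapsto\phi(1-s)$ is regularly varying at $0$ with index $\rho\in(1,\infty)$. Near its right endpoint, $F_i$ is twice differentiable with $F_i'>0$, and it satisfies the von Mises condition
$$(1-F_i)F_i''/(F_i')^2\to-\gamma-1,\qquad\gamma>0.$$

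Write
$$\psi(z):=1-\phi^{-1}(z),\qquad z(p):=\phi(\alpha)\{1-(1-p)^{1/(d-1)}\}.$$
The survival copula of $(X_i,X_j)$ is then
$$\bar C(u,v)=u+v-\psi\big(\phi(1-u)+\phi(1-v)\big).$$
The following facts are standard, and we include their short proofs.

**Proposition 2.1.** *Under Assumption 2.1:*

*i) $x_p=U\big(1/\psi(z(p))\big)$. If $k$ is intermediate, so is $k_U:=n\,\psi(z(k/n))$.*

*ii) $H(y):=\log U(e^y)$ is continuously differentiable for large $y$, and $H'(y)\to\gamma$ as $y\to\infty$.*

*iii) $t\,\bar C(x/t,y/t)\to\Lambda(x,y):=x+y-(x^\rho+y^\rho)^{1/\rho}$ as $t\to\infty$.*

In particular, $\lambda_U:=\Lambda(1,1)=2-2^{1/\rho}$, and both partial derivatives of $\Lambda$ at $(1,1)$ equal $\lambda_U/2$.

### 2.2 The extrapolation estimator

Take $n$ independent copies of $\mathbf X$. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of coordinate $i$. Let $R_l,R'_l$ be the ranks of observation $l$ in coordinates $i,j$. For intermediate sequences $k,k_1,k_2$, the last two integer valued, put
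$$\hat\gamma:=\frac1{k_1}\sum_{l=0}^{k_1-1}\log\frac{X_{n-l,n}}{X_{n-k_1,n}},\qquad
\hat\lambda_U:=\frac1{k_2}\sum_{l=1}^n\mathbf 1\{R_l>n-k_2,\ R'_l>n-k_2\},$$
and $1/\hat\rho:=\log_2(2-\hat\lambda_U)$. With $d_n:=k/(np_n)$, the estimator of DP is
$$\hat x_{p_n}:=X_{n-\lfloor k_U\rfloor,n}\;d_n^{\hat\gamma/\hat\rho}.$$
The error of the extrapolation formula is the deterministic number
$$b_n:=\log\frac{U(n/k_U)\,d_n^{\gamma/\rho}}{x_{p_n}}.\tag{1}$$

## 3 Asymptotic normality

**Assumption 3.1 (second-order conditions).**

*a)* There are $\tau<0$ and a function $A(t)\to0$, eventually positive or negative, such that $D_t(x):=x^{-\gamma}U(tx)/U(t)-1$ satisfies
$$\sup_{x>1}|D_t(x)|=O(|A(t)|),\qquad D_t(x)/A(t)\to(x^\tau-1)/\tau\quad(x>1).$$

*b)* There is a positive function $A_\rho(t)\to0$ such that $t\,\bar C(x/t,y/t)=\Lambda(x,y)+O(A_\rho(t))$, uniformly on bounded subsets of $[0,\infty)^2$.

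**Assumption 3.2 (sequences).**

*a)* $\sqrt{k_U}A(n/k_U)$ has a finite limit, $\sqrt{k_1}A(n/k_1)\to\lambda\in\mathbb R$, and $\sqrt{k_2}A_\rho(n/k_2)\to0$.

*b)* $d_n\ge1$, and the following limits exist in $[0,\infty]$:
$$r=\lim\sqrt{k_1/k_2},\qquad r'=\lim\sqrt{k_U/k_1}\,\log d_n,\qquad r''=\lim\sqrt{k_U/k_2}\,\log d_n.$$

*c)* $\log d_n=o(\sqrt{k_*})$, where $k_*:=k_1$ if $r\le1$ and $k_*:=k_2$ if $r>1$.

**Remark 3.1.** These are the hypotheses of DP, with two conventions made explicit. First, $d_n\ge1$, since otherwise their normalizing sequence is negative. Second, the limit in Assumption 3.1*a* is the usual normalization of the second-order condition, which DP invoke although they display only the bound. Without it, replacing $A$ by $2A$ would change their asymptotic mean. We need it only when $\lambda\ne0$. Assumption 3.1*b* follows from their second-order condition on the tail copula.

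The normalizing sequence is $v_n:=\min(\sqrt{k_U},\sqrt{k_*}/\log d_n)$, which tends to infinity. Put
$$\mu:=\frac{\lambda}{1-\tau},\qquad \sigma_U^2:=\lambda_U(1-\lambda_U)\Big(1-\frac{\lambda_U}2\Big),\qquad c:=\frac1{(2-\lambda_U)\log(2-\lambda_U)}.$$
Here $\sigma_U^2$ is the constant of DP with the derivatives of $\Lambda$ evaluated, and $c^2\sigma_U^2$ is their $\sigma^2/\rho^2$. To describe the covariances, let
$$\kappa(u):=\Lambda(u\wedge1,1)-\tfrac{\lambda_U}2\{u\wedge1+\Lambda(u,1)\},$$
$$\Sigma_{01}(u):=\sqrt u\,\log^+\frac1u,\qquad \Sigma_{02}(u):=\frac{\kappa(u)}{\sqrt u},\qquad \Sigma_{12}(u):=\frac1{\sqrt u}\Big(\int_0^u\frac{\kappa(t)}t\,dt-\kappa(u)\Big).$$
All three functions $\Sigma$ are defined to be $0$ at $u=0$ and $u=\infty$.

**Theorem 3.1.** *Let Assumptions 2.1, 3.1 and 3.2 hold. Let $(B,\Theta_1,\Theta_2)$ be a Gaussian vector with*
$$B\sim N(0,\gamma^2),\quad\Theta_1\sim N(\mu/\gamma,1),\quad\Theta_2\sim N(0,c^2\sigma_U^2),\quad \operatorname{Cov}(\Theta_1,\Theta_2)=-c\,\Sigma_{12}(r^2).$$

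*i) If $d_n\to\infty$, then, with $B$ independent of $(\Theta_1,\Theta_2)$,*
$$v_n\Big(e^{-b_n}\frac{\hat x_{p_n}}{x_{p_n}}-1\Big)\xrightarrow{d}\Gamma:=
\begin{cases}
B+r'\frac\gamma\rho(\Theta_1+r\Theta_2),& r\le1,\ r'\le1,\\[3pt]
\frac1{r'}B+\frac\gamma\rho(\Theta_1+r\Theta_2),& r\le1,\ r'>1,\\[3pt]
B+r''\frac\gamma\rho(\frac1r\Theta_1+\Theta_2),& r>1,\ r''\le1,\\[3pt]
\frac1{r''}B+\frac\gamma\rho(\frac1r\Theta_1+\Theta_2),& r>1,\ r''>1.
\end{cases}\tag{2}$$

*ii) Whether or not $d_n\to\infty$, (2) holds along every subsequence on which $k_U/k_1\to u_1$ and $k_U/k_2\to u_2$ in $[0,\infty]$, with*
$$\operatorname{Cov}(B,\Theta_1)=\gamma\,\Sigma_{01}(u_1),\qquad\operatorname{Cov}(B,\Theta_2)=-c\gamma\,\Sigma_{02}(u_2).$$

*iii) In both cases, (2) remains true without the factor $e^{-b_n}$ if and only if $v_nb_n\to0$.*

The statement printed in DP is (2) without $e^{-b_n}$, without $\gamma/\rho$, and with no joint law specified. Every subsequence has a further subsequence to which *ii)* applies, so no choice of sequences is left out.

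The proof rests on the next lemma. For a function $f$ of one observation, $\sum f$ denotes its sum over the sample.

**Lemma 3.1 (random thresholds).** *Let $m$ be intermediate. For each $n$, let $f_s$, $s\in\mathbb R^\ell$, be integrable functions of one observation, nonincreasing in each coordinate of $s$. Suppose that there is $a\in\mathbb R^\ell$ such that, for each fixed $s$, the difference $f_s-f_0$ is bounded uniformly in $n$ and*
$$\frac n{\sqrt m}\,\mathbb E(f_s-f_0)\to-a\cdot s.$$
*Then, for any random vectors $S_n=O_{\mathbb P}(1)$, which may depend on the sample,*
$$\frac1{\sqrt m}\sum f_{S_n}=\frac1{\sqrt m}\sum f_0-a\cdot S_n+o_{\mathbb P}(1).$$

**Remark 3.2 (when the bias is negligible).** Put $\varepsilon_n:=\sup_{t\ge n/k_U}A_\rho(t)$. If $d_n\to\infty$, Lemma S2.1 shows that $v_nb_n\to0$ as soon as
$$v_n\,k/n\to0\qquad\text{and}\qquad v_n\,\varepsilon_n\log d_n\to0.$$
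The second condition is automatic when $A_\rho$ is nonincreasing and $k_U\le k_2$. Lemma S2.1 is not used in the proof of Theorem 3.1.

## 4 Necessity of the corrections: an illustration

**The model.** Take $d=2$, $\alpha=e^{-1}$ and the Gumbel generator $\phi(u)=(\log u)^2$, which is among the examples of DP. Then $\rho=2$, $z(p)=p$ and $\psi(z)=1-e^{-\sqrt z}$. With $N=(x^2+y^2)^{1/2}$, a Taylor expansion gives
$$t\,\bar C(x/t,y/t)=\Lambda(x,y)+\frac1{2t}\Big(N^2-\frac{x^3+y^3}N\Big)+O(t^{-2})$$
uniformly on bounded sets. So we may take $A_\rho(t)=1/t$.

Let the margins be smooth, with $1-F_i(x)=(1+x^2)^{-1/2}$ for large $x$. Then $(1-F_i)/F_i'=x+1/x$, so the von Mises condition holds with $\gamma=1$. Also $U(t)=\sqrt{t^2-1}$ for large $t$, so Assumption 3.1*a* holds with $A(t)=t^{-2}$ and $\tau=-2$.

Choose $p_n=1/n$, $k=\lfloor n^{1/2}\rfloor$ and $k_2=\lfloor n^{3/5}\rfloor$. Then $d_n=k\to\infty$ and $k_U\sim n^{3/4}$. By Proposition 2.1, $\log(\sqrt p\,x_p)=\sqrt p/2+O(p)$ as $p\to0$. Hence
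$$b_n=\log\big(\sqrt{k/n}\;x_{k/n}\big)-\log\big(\sqrt{p_n}\;x_{p_n}\big)\sim\tfrac12n^{-1/4}.$$
We have $\sqrt{k_U}A(n/k_U)\sim n^{-1/8}$ and $\sqrt{k_2}A_\rho(n/k_2)\sim n^{-1/10}$. For both choices of $k_1$ below, all hypotheses of DP hold, with $\lambda=0$ and $r'=r''=\infty$.

**The factor $\gamma/\rho$.** Let $k_1=\lfloor n^{1/5}\rfloor$. Then $r=0$ and $v_nb_n\to0$. Theorem 3.1 gives
$$v_n(\hat x_{p_n}/x_{p_n}-1)\xrightarrow{d}N(0,1/4),$$
whereas the printed limit is $N(0,1)$.

**The bias.** Let $k_1=k_2$. Then $r=1$, and $v_nb_n$ is of order $n^{1/20}/\log n$. By Theorem 3.1, $v_n(\hat x_{p_n}/x_{p_n}-1)\to+\infty$ in probability, whereas the printed limit is Gaussian.

---

# Supporting Information

## S1 Proofs

### Proof of Proposition 2.1

*i)* We use one published fact, which serves only to identify $x_p$. For a vector with continuous margins and Archimedean copula,
$$\big(\phi(F_1(X_1)),\dots,\phi(F_d(X_d))\big)\overset d=R\,\mathbf W,$$
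where $\mathbf W$ is uniform on the unit simplex and independent of $R>0$ (McNeil and Nešlehová (2009), Theorem 3.1). In this representation $F(\mathbf X)=\phi^{-1}(R)$. So $\phi(F_i(T_i))$ has the law of $\phi(\alpha)W_i$, where $\mathbb P(W_i>w)=(1-w)^{d-1}$. Its $p$-quantile is $z(p)$, which gives the formula for $x_p$.

Clearly $k_U/n\to0$. The function $\psi$ is concave and increasing with $\psi(0)=0$, and $z(p)\ge\phi(\alpha)p/(d-1)$. Hence $k_U$ is eventually at least a positive multiple of $k$.

*ii)* Put $h:=(1-F_i)/F_i'$. The von Mises condition says that $h'\to\gamma$. So $1/h$ is bounded near the right endpoint, while its primitive $-\log(1-F_i)$ diverges there. The endpoint is therefore infinite, and $h(x)/x\to\gamma$. Differentiating $1-F_i(U(e^y))=e^{-y}$ gives $H'(y)=h(U(e^y))/U(e^y)\to\gamma$.

*iii)* Let $N=(x^\rho+y^\rho)^{1/\rho}>0$ and $0<\epsilon<1$. By regular variation, for large $t$ the sum $\phi(1-x/t)+\phi(1-y/t)$ lies between the two numbers $\phi(1-(1\pm\epsilon)N/t)$. Apply $\psi$ and let $\epsilon\to0$. $\square$

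### Proof of Lemma 3.1

Put $Z_n(s):=m^{-1/2}\sum(f_s-f_0)$. Fix $s$, and let $\bar s=(|s_1|,\dots,|s_\ell|)$. Monotonicity gives $|f_s-f_0|\le f_{-\bar s}-f_{\bar s}$, so
$$\operatorname{Var}Z_n(s)\le\frac nm\,\|f_s-f_0\|_\infty\,\mathbb E(f_{-\bar s}-f_{\bar s})=O(m^{-1/2}).$$
By Chebyshev's inequality, $Z_n(s)\to-a\cdot s$ in probability.

Now round $S_n$ down and up to the grid $\epsilon\mathbb Z^\ell$, obtaining $S_n^-\le S_n\le S_n^+$. With probability arbitrarily close to one, $S_n^\pm$ stay in a fixed finite set. Hence $Z_n(S_n^\pm)=-a\cdot S_n^\pm+o_{\mathbb P}(1)$. Since $Z_n(S_n^+)\le Z_n(S_n)\le Z_n(S_n^-)$, we get
$$|Z_n(S_n)+a\cdot S_n|\le\epsilon\|a\|_1+o_{\mathbb P}(1).$$
As $\epsilon$ is arbitrary, the lemma follows. $\square$

### Proof of Theorem 3.1

**Notation.** The variables $Y:=-\log(1-F_i(X_i))$ and $Y':=-\log(1-F_j(X_j))$ are standard exponential. Almost surely, their samples have no ties and have ranks $R_l$ and $R'_l$. Moreover, $\log X_i=H(Y)$ whenever $Y$ exceeds a large fixed level. Below that level we extend $H$ linearly, so that $H'$ is bounded and nonnegative on $\mathbb R$. The thresholds used below tend to infinity in probability, so the extension matters only on events of vanishing probability.

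For $m>0$ put $y_m:=\log(n/m)$ and
$$I_m:=\mathbf 1\{Y>y_m\},\qquad I'_m:=\mathbf 1\{Y'>y_m\},$$
$$J_m:=(Y-y_m-1)I_m,\qquad L_m:=I_mI_m'-\tfrac{\lambda_U}2(I_m+I_m').$$
Write $\mathbb G_m(f):=m^{-1/2}\sum(f-\mathbb Ef)$. Given $Y>y_m$, the excess $Y-y_m$ is again standard exponential. Hence, for intermediate $m$,
$$\mathbb E|f|^q=O(m/n)\qquad\text{for } f\in\{I_m,J_m,L_m\},\ 1\le q\le3.\tag{3}$$
In particular, $\mathbb G_m(f)=O_{\mathbb P}(1)$ for these functions.

**Step 1: the order statistic.** For any intermediate $m$, let
$$S_m:=\sqrt m\,(Y_{n-\lfloor m\rfloor,n}-y_m),$$
and define $S'_m$ in the same way from $Y'$. The variable $\exp(-Y_{n-\lfloor m\rfloor,n})$ is a uniform order statistic, with mean $(\lfloor m\rfloor+1)/(n+1)$ and variance at most $(m+1)/n^2$. So $e^{-S_m/\sqrt m}=1+O_{\mathbb P}(m^{-1/2})$, that is, $S_m=O_{\mathbb P}(1)$.

Take $f_s=\mathbf 1\{Y>y_m+s/\sqrt m\}$. Then $\sum f_{S_m}=\lfloor m\rfloor$ and, for large $n$,
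$$\frac n{\sqrt m}\,\mathbb E(f_s-f_0)=\sqrt m\,(e^{-s/\sqrt m}-1)\to-s.$$
Lemma 3.1 gives $\lfloor m\rfloor/\sqrt m=\sqrt m+\mathbb G_m(I_m)-S_m+o_{\mathbb P}(1)$. Thus
$$S_m=\mathbb G_m(I_m)+o_{\mathbb P}(1),\qquad\text{and likewise}\qquad S'_m=\mathbb G_m(I'_m)+o_{\mathbb P}(1).\tag{4}$$
Since $H'\to\gamma$, the mean value theorem with $m=k_U$ yields
$$B_n:=\sqrt{k_U}\,\log\frac{X_{n-\lfloor k_U\rfloor,n}}{U(n/k_U)}=\gamma\,\mathbb G_{k_U}(I_{k_U})+o_{\mathbb P}(1).\tag{5}$$

**Step 2: the Hill estimator.** Let $m=k_1$ and $f_s=\big(H(Y)-H(y_m+s/\sqrt m)\big)_+$. Then $\sum f_{S_m}=m\hat\gamma$ and $|f_s-f_0|\le|s|\sup H'$. For $y\geq0$ we have $\mathbb E(H(Y)-H(y))_+=\int_y^\infty H'(u)e^{-u}du$, so for large $n$
$$\frac n{\sqrt m}\,\mathbb E(f_s-f_0)=-\sqrt m\int_0^{s/\sqrt m}H'(y_m+u)e^{-u}\,du\to-\gamma s.$$
By Lemma 3.1 and (4),
$$\sqrt m\,\hat\gamma=m^{-1/2}\textstyle\sum f_0-\gamma\,\mathbb G_m(I_m)+o_{\mathbb P}(1).$$

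Now $f_0=\gamma(Y-y_m)I_m+Q$, where $Q:=\log\big(1+D_{n/m}(e^{Y-y_m})\big)I_m$. The first term has mean $\gamma m/n$. By Assumption 3.1*a*, $|Q|\le O(|A(n/m)|)\,I_m$, so $\operatorname{Var}\mathbb G_m(Q)\to0$. By dominated convergence,
$$\frac n{\sqrt m}\,\mathbb EQ=\sqrt m\int_0^\infty\log\big(1+D_{n/m}(e^u)\big)e^{-u}du\to\lambda\int_0^\infty\frac{e^{\tau u}-1}\tau\,e^{-u}du=\mu.$$
Therefore
$$\Theta_{1,n}:=\sqrt{k_1}\,(\hat\gamma/\gamma-1)=\mathbb G_{k_1}(J_{k_1})+\mu/\gamma+o_{\mathbb P}(1).\tag{6}$$

**Step 3: the tail dependence coefficient.** Let $m=k_2$ and
$$f_s=\mathbf 1\{Y>y_m+s_1/\sqrt m,\ Y'>y_m+s_2/\sqrt m\}.$$
Then $\sum f_{(S_m,S'_m)}=m\hat\lambda_U$. By Assumptions 3.1*b* and 3.2*a*,
$$\frac n{\sqrt m}\,\mathbb Ef_s=\sqrt m\,\Lambda\big(e^{-s_1/\sqrt m},e^{-s_2/\sqrt m}\big)+o(1)=\sqrt m\,\lambda_U-\frac{\lambda_U}2(s_1+s_2)+o(1).$$
Lemma 3.1 and (4) give $\sqrt m\,(\hat\lambda_U-\lambda_U)=\mathbb G_m(L_m)+o_{\mathbb P}(1)$. The map $x\mapsto\rho\log_2(2-x)$ has value $1$ and derivative $-c$ at $\lambda_U$. Hence
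$$\Theta_{2,n}:=\sqrt{k_2}\,(\rho/\hat\rho-1)=-c\,\mathbb G_{k_2}(L_{k_2})+o_{\mathbb P}(1).\tag{7}$$

**Step 4: the joint limit.** Work along a subsequence as in *ii)*, and consider
$$\big(\mathbb G_{k_U}(I_{k_U}),\ \mathbb G_{k_1}(J_{k_1}),\ \mathbb G_{k_2}(L_{k_2})\big).$$
This is a sum of $n$ independent centred vectors. By (3), their third absolute moments add up to $O(k_U^{-1/2}+k_1^{-1/2}+k_2^{-1/2})\to0$. By Lyapunov's theorem and the Cramér–Wold device, the vector is asymptotically Gaussian provided that its covariance matrix converges. It remains to compute that matrix.

For two of these functions $f,f'$, at levels $m,m'$, (3) shows that the covariance is $n\,\mathbb E(ff')/\sqrt{mm'}+o(1)$. The first two variances thus tend to $1$. The third tends to
$$(1-\lambda_U)^2\lambda_U+(\lambda_U/2)^2\cdot2(1-\lambda_U)=\sigma_U^2.$$

If $m/m'\to0$, Hölder's inequality with exponents $3/2$ and $3$ gives
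$$n\,\mathbb E|ff'|/\sqrt{mm'}=O\big((m/m')^{1/6}\big)\to0.$$
The case $m/m'\to\infty$ is symmetric. For ratios with a finite positive limit, we use
$$\frac nm\,\mathbb E(I_{um}J_m)=u\log^+\frac1u,\qquad \frac nm\,\mathbb E(I_{um}L_m)\to\kappa(u),\qquad J_{um}=\int_0^uI_{tm}\,\frac{dt}t-I_{um}.$$
The first formula is an exponential integral. The second holds uniformly for bounded $u$, by Assumption 3.1*b*, and its left side is at most $u$ in absolute value because $|L_m|\le1$. The third, with dominated convergence, then gives the limit of $(n/m)\,\mathbb E(J_{um}L_m)$.

Dividing by $\sqrt u$, we find the limiting covariances $\Sigma_{01}(u_1)$, $\Sigma_{02}(u_2)$ and $\Sigma_{12}(r^2)$. By (5)–(7),
$$(B_n,\Theta_{1,n},\Theta_{2,n})\xrightarrow{d}(B,\Theta_1,\Theta_2).$$

**Step 5: conclusion.** Put $V_n:=v_n\log(e^{-b_n}\hat x_{p_n}/x_{p_n})$. Definition (1) gives the identity
$$V_n=w_{0,n}B_n+\frac\gamma\rho\Big(w_{1,n}\,\frac\rho{\hat\rho}\,\Theta_{1,n}+w_{2,n}\Theta_{2,n}\Big),$$
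where
$$(w_{0,n},w_{1,n},w_{2,n}):=v_n\Big(\frac1{\sqrt{k_U}},\frac{\log d_n}{\sqrt{k_1}},\frac{\log d_n}{\sqrt{k_2}}\Big).$$
In the four cases of (2), these weights tend respectively to
$$(1,r',rr'),\qquad(1/r',1,r),\qquad(1,r''/r,r''),\qquad(1/r'',1/r,1).$$
Since $\rho/\hat\rho\to1$ in probability, $V_n\xrightarrow{d}\Gamma$. Since $v_n\to\infty$, we have $v_n(e^{V_n/v_n}-1)=V_n+o_{\mathbb P}(1)$. This proves *ii)*.

Suppose that $d_n\to\infty$. If $w_{0,n}\to0$, then $B$ does not occur in $\Gamma$. Otherwise, for $\nu=1,2$,
$$\frac{k_U}{k_\nu}=\Big(\frac{w_{\nu,n}}{w_{0,n}\log d_n}\Big)^2\to0,$$
so $B$ is independent of $(\Theta_1,\Theta_2)$. In either case all the subsequential limits in *ii)* equal the law stated in *i)*. This proves *i)*.

Finally, $v_n(\hat x_{p_n}/x_{p_n}-1)\xrightarrow{d}\Gamma$ is equivalent to $V_n+v_nb_n\xrightarrow{d}\Gamma$. Since $V_n\xrightarrow{d}\Gamma$ and $v_nb_n$ is deterministic, this holds if and only if $v_nb_n\to0$. This proves *iii)*. $\square$

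## S2 Auxiliary result: size of the extrapolation bias

This section justifies Remark 3.2. The doubling argument is of the kind introduced by Hyers (1941) for approximately additive functions.

**Lemma S2.1.** *Under Assumptions 2.1, 3.1 and 3.2,*
$$b_n=O\big(k_1^{-1/2}+k/n+\varepsilon_n(1+\log d_n)\big).$$

Since $v_nk_1^{-1/2}=O(1/\log d_n)$, Remark 3.2 follows.

*Proof.* Let $m=\max(k_U,k_1)$. By Assumption 3.2*a*, $A(n/m)=O(k_1^{-1/2})$. Applying Assumption 3.1*a* twice at $n/m$, we obtain
$$\log\{U(t')/U(t)\}=\gamma\log(t'/t)+O(k_1^{-1/2})\qquad\text{uniformly in } t'\ge t\ge n/m.$$
Put $\eta:=\psi^\rho$, $z_0:=z(k/n)$ and $z_1:=z(p_n)\le z_0$. Then $\log(z_0/z_1)=\log d_n+O(k/n)$, and Proposition 2.1*i* gives
$$b_n=\frac\gamma\rho\,\log\frac{\eta(z_1)/z_1}{\eta(z_0)/z_0}+O(k_1^{-1/2}+k/n).\tag{8}$$

For $0\le z'\le z\le z_0$ with $z>0$, apply Assumption 3.1*b* with $t=1/\psi(z)\ge n/k_U$, $x=1$ and $y=\psi(z')/\psi(z)$. It gives $\psi(z+z')/\psi(z)=(1+y^\rho)^{1/\rho}+O(\varepsilon_n)$. Hence, for some $\delta=O(\varepsilon_n)$ independent of $z$ and $z'$,
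$$|\eta(z+z')-\eta(z)-\eta(z')|\le\delta\,\eta(z).$$

Fix $z\in(0,z_0]$. Put $\Delta(u):=\eta(uz)/\eta(z)-u$ on $[0,1]$, and $M:=\sup|\Delta|\le1$. Then $\Delta(1)=0$, and
$$|\Delta(u+u')-\Delta(u)-\Delta(u')|\le\delta\qquad\text{whenever } u+u'\le1.$$
For $u\le1/2$, taking $u'=u$ gives $|\Delta(u)|\le(M+\delta)/2$. For $u>1/2$, taking $u'=1-u$ then gives $|\Delta(u)|\le(M+3\delta)/2$. So $M\le3\delta$.

Consequently, $\log(\eta(z)/z)$ changes by $O(\varepsilon_n)$ when $z$ is multiplied by a factor in $[1/2,1]$. One passes from $z_0$ to $z_1$ in $O(1+\log d_n)$ such steps, and (8) completes the proof. $\square$
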